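# Length Buys Compression: Sharp Exponents for Lossless Discovery of Hidden Skills under Noisy Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Skill-based offline reinforcement learning (RL) treats logged segments as the output of hidden skills and learns a latent space meant to contain them. We study how small this space can be when skill labels are never observed. Segments have length $c$ and come from $K$ stationary skills in a known finite class. The skills have weights bounded below and need not be separated.

Suppose first that the dynamics are *noisy*: the initial law and all transition laws are within a constant factor of one measure. For fixed $c\ge2$ and large $K$, the smallest latent dimension that can be guaranteed to reproduce every hidden skill is $\Theta(K^{1/\lfloor c/2\rfloor})$. With a code of $K^b$ bits, $1/m<b<1/(m-1)$, discovery is impossible in the worst case if $c<2m$. If $c\ge 2m$, its minimax sample complexity is $\varepsilon^{-4m}$, up to factors polynomial in $K$ and in the log-size of the class. This holds for small accuracies $\varepsilon$ down to $\exp(-K^{\Omega(1)})$.

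For linear MDPs with simplex features and no mixing assumption, the same algorithm finds a short code whose skills need a number of corrected actions only logarithmic in $c$. All results are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

Offline RL learns from logged experience, which often contains recurring, temporally extended behavior. A common approach compresses these behaviors into latent skills and trains a high-level policy to choose among them (Pertsch et al. 2020; Ajay et al. 2021).

Yang et al. (2023) observed that such compression can discard behavior the high-level policy needs. They ask whether temporally extended primitives have a provable benefit, and propose an invertible flow as a *lossless* decoder. Two issues remain. An invertible decoder does not reduce dimension. Also, their bound on the primitive error applies a supervised maximum-likelihood guarantee to the skill-conditioned policy, which presupposes skill labels. Without labels, a model can fit the data exactly and contain none of the true skills. We therefore ask:

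> *How small can a latent space learned from unlabeled segments be, if it must contain every skill that generated them, and what does a longer segment buy?*

Call a finite library of policies *lossless* if it reproduces each hidden skill to accuracy $\varepsilon$. A library of size about $\varepsilon^{-d}$ corresponds to $d$ latent dimensions. For $K$ stationary skills from a known finite class, with weights bounded below and noisy dynamics, we obtain the following worst-case picture for large $K$ and enough data.

| Segment length $c$ | Latent dimension |
|---|---|
| $1$ | unbounded, even for $K=2$ |
| $2$ or $3$ | $\Theta(K)$ |
| $2m$ or $2m+1$, with $m$ fixed | $\Theta(K^{1/m})$ |
| $2\lceil\log_2K\rceil$ | at most $\lceil\log_2K\rceil$ |

We also find the price in data. Reaching dimension $O(K^{1/m})$ takes $\varepsilon^{-4m}$ segments, up to logarithms and factors independent of $\varepsilon$ and $c$. The exponent $4m$ is optimal in the range given in Corollary 1.

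By comparison, *identifying* $K$ unseparated skills can require length $2K-1$ and $\varepsilon^{-(4K-2)}$ segments. Under noisy dynamics, allowing a code of $O(\log K\log(K/\varepsilon))$ bits reduces both the length and the exponent to $O(\log K)$.

## 2 Related Work

**Hierarchical learning.** Our data model is that of Yang et al. (2023), with a finitely supported skill prior. Their representation error concerns every policy in a class. Ours concerns the skills that generated the data, which is what makes compression possible. Kausik, Tan, and Tewari (2023) recover mixtures of Markov chains and MDPs under mixing and separation assumptions. Kong et al. (2020) study the role of batch length in mixed linear regression.

**Mixture models.** Identifying $K$ arbitrary components needs $2K-1$ observations per group (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). In standard one-parameter families, the minimax estimation rate is $N^{-1/(4K-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020). Two observations per group already reveal the span of the components. We study the range between these extremes.

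**Covers from polynomials.** The closest technical work is Diakonikolas and Kane (2020). They use moments to find degree-$m$ polynomials that nearly vanish on $K$ hidden parameters, and construct covers of the near-zero set of size $\varepsilon^{-O_m(K^{1/m})}$. That strategy and the scaling $K^{1/m}$ are theirs. Our Lemma 2 gives the exact covering exponent, at a tolerance of order $\varepsilon^m$. This tolerance yields the sharp sample exponent.

Our proof combines Vitushkin's grid count (see Yomdin and Comte 2004) with a projection argument in the style of Kaufman (1968). Exact finite-degree closures appear in Nie and Wang (2015). Our lower bound uses the power-sum construction behind BCH codes and code-based cubature (Kuperberg 2006). Our treatment of linear MDPs uses excursions, as in Diaconis and Freedman (1980).

## 3 Preliminaries

Consider an MDP with unknown initial law $\mu_0$ and unknown transition kernel $\mathcal P$. Let $\Pi$ be a known finite class of stationary Markov policies, given by densities $\pi(a|s)$ with respect to a common measure. A segment is $\tau=(s_t,a_t)_{t=0}^{c-1}$ with $s_0\sim\mu_0$. Write $P_\pi$ for its law under $\pi$, and $\pi(\tau)=\prod_t\pi(a_t|s_t)$.

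A *mixture* $\rho$ consists of at most $K$ policies $\pi_k\in\Pi$ with weights $w_k\ge w$ summing to one. Put
$$P_\rho=\sum_kw_kP_{\pi_k},\qquad \rho(\tau)=\sum_kw_k\pi_k(\tau).$$
The data are independent segments from $P_{\rho^*}$, where $\rho^*$ is an unknown mixture of *hidden skills* $\beta_k$. The learner knows $K$ and $w$, and sees neither labels nor rewards.

We use two discrepancies:
$$D_{\rm seg}(\pi,\pi')=\mathrm{TV}(P_\pi,P_{\pi'})=\mathbb E_\pi\Big(1-\frac{\pi'(\tau)}{\pi(\tau)}\Big)_+,$$
$$D_{\rm step}(\pi,\pi')=\mathbb E_\pi\,\frac1c\sum_{t<c}\mathrm{TV}\big(\pi(\cdot|s_t),\pi'(\cdot|s_t)\big).$$
Each has the form $\mathbb E_\pi f_{\pi,\pi'}(\tau)$, where $f_{\pi,\pi'}\in[0,1]$ does not depend on the dynamics.

**Definition 1 (Lossless library).** A finite set $\mathcal Z$ of policies is *$\varepsilon$-lossless* for $D$ if every hidden skill $\beta_k$ has some $\pi'\in\mathcal Z$ with $D(\beta_k,\pi')\le\varepsilon$. Its *code length* is $\log_2|\mathcal Z|$. Unless stated otherwise, $D=D_{\rm seg}$.

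**Definition 2 (Noisy MDP).** The MDP is *$\alpha$-noisy* if some probability measure $\nu$ satisfies
$$\alpha\nu\le\mu_0\le\nu/\alpha,\qquad \alpha\nu\le\mathcal P(\cdot|s,a)\le\nu/\alpha\quad\text{for all }s,a.$$

In a noisy MDP, one lossless library serves all downstream rewards.

**Proposition 1.** Let the MDP be $\alpha$-noisy, with rewards in $[0,r_{\max}]$ and discount $\gamma$. Take any policy that selects a hidden skill every $c$ steps. Replacing each skill by its representative in an $\varepsilon$-lossless library changes the return by at most
$$\frac{K\varepsilon\, r_{\max}}{\alpha^2(1-\gamma)(1-\gamma^c)}.$$

For an integer $m\ge1$, a batch size $N$ and a failure probability $\delta$, define
$$d=\max\Big\{j\ge0:\tbinom{m+j}{m}\le K\Big\},\qquad \kappa=2Km,$$
$$\Gamma=1+\ln(2/\delta)+K\ln(2K|\Pi|N^2),\qquad \zeta=2\sqrt{\Gamma/N}.$$
Then $d\le K-1$. Also $d\le m(K^{1/m}-1)$, because $(1+d/m)^m\le\binom{m+d}{m}$. Throughout, $C$ denotes a sufficiently large absolute constant, which may change between statements.

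## 4 Theoretical Analysis

Algorithm 1 in Section 5 forms the set $\mathcal R$ of mixtures with nearly maximal likelihood. Every component of such a mixture is a *candidate*, and the library is a net of the candidates. Losslessness is then easy to obtain.

**Lemma 1.** In any MDP, and for either discrepancy $D$, suppose $\zeta\le w\varepsilon/8$. With probability at least $1-\delta$:

1. $\rho^*\in\mathcal R$, and $\mathrm{TV}(P_\rho,P_{\rho^*})\le\zeta$ for all $\rho\in\mathcal R$.
2. The output $\mathcal Z$ is $\varepsilon$-lossless.
3. If the candidates can be partitioned into $L$ cells with $D\le\varepsilon/4$ inside each cell, then $|\mathcal Z|\le L$.

The difficulty is to show that few cells suffice, although candidates may be far from every hidden skill. The reason is algebraic: a degree-$m$ polynomial that vanishes on the hidden skills must nearly vanish on all candidates.

Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$. For $Y\subset\mathbb R^K$, define
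$$\mathrm{Cl}_\xi(Y)=\big\{x\in[-1,1]^K:\ |P(x)|\le\xi\|P\|_1\text{ whenever }\deg P\le m\text{ and }P|_Y=0\big\}.$$

**Lemma 2.** Let $|Y|\le K$, $\varepsilon\in(0,1]$ and $\xi\le(\varepsilon/\kappa^C)^m$. Every subset of $\mathrm{Cl}_\xi(Y)$ with pairwise Euclidean distances at least $\varepsilon$ has size at most $\kappa^{C(d+1)}\varepsilon^{-d}$.

The exponent $d$ is exact. If $Y$ is a degree-$m$ interpolation set in a $d$-dimensional coordinate plane, the closure contains that plane's whole intersection with the cube.

The next lemma transfers this bound to measures on an arbitrary space. Here $\|\cdot\|$ is the variation norm, equal to $2\,\mathrm{TV}$ for a difference of probability measures. Given sub-probability measures $x_k$ with nonnegative weights $v_k$, their $j$-th *moment* is $\sum_kv_kx_k^{\otimes j}$.

**Lemma 3.** Fix a weighted reference family of at most $K$ sub-probability measures, and a finite set $\mathcal X$ of sub-probability measures. Suppose each $y\in\mathcal X$ has weight at least $v>0$ in some family whose moments of orders $0,\dots,2m$ are within $\eta$ of the reference moments. If $\varepsilon\in(0,1]$ and
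$$\eta\le v(\varepsilon/\kappa^C)^{2m},$$
then $\mathcal X$ can be partitioned into at most $\kappa^{C(d+1)}\varepsilon^{-d}$ cells of diameter at most $\varepsilon$.

Cutting a segment into $2m$ blocks supplies these moments and gives the upper bound.

**Theorem 1.** Let the MDP be $\alpha$-noisy, $c\ge2m$ and $\varepsilon\in(0,1]$. Suppose
$$N\ge\frac{\Gamma}{w^2}\Big(\frac{\kappa^C}{\alpha^2\varepsilon}\Big)^{4m}.$$
With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-lossless library with
$$|\mathcal Z|\le\kappa^{C(d+1)}(\alpha\varepsilon)^{-d}.$$

The size does not depend on $\Pi$ or on the state and action spaces. Neither bound depends on $c$, although the error is measured on the whole segment.

The lower bound allows the learner to know the dynamics and to output arbitrary policies.

**Theorem 2.** Let $m\ge1$, let $p\ge m$ be prime, and let $K\ge2mp^{m-1}$ and $w=1/K$. In each case below there are a $1$-noisy MDP and a finite class $\Pi$ for which the claim holds. The learner sees $N$ segments, outputs at most $L$ policies, and must succeed with probability at least $1/2$ for every mixture.

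**(a)** Let $u\in(0,1/2]$ and $\varepsilon\in(0,1]$. Suppose $c<2m$ or $N\le u^{-4m}/32$. If success means being $\varepsilon$-lossless, then
$$L\ge\tfrac14\big(u/(50\varepsilon)\big)^p.$$
Here $|\Pi|\le(2mp+1/\varepsilon)^p$.

**(b)** Let $\varepsilon\in(0,1/32]$. Suppose $c<2m$ or $N\le(16\varepsilon)^{-2m}/4$. Let success mean only that, for every $[0,1]$-valued payoff of the segment, some library policy earns at least the best hidden skill's payoff minus $\varepsilon$. Then $L\ge\frac14e^{p/18}$.

Together, the two theorems determine both exponents.

**Corollary 1.** Fix $\alpha$ and let $w=1/K$. Consider the worst case over $\alpha$-noisy MDPs, finite classes and mixtures, with success probability $1/2$.

1. Fix $c\ge2$ and take $K$ large. With unlimited data, the optimal library size is $\varepsilon^{-\Theta(K^{1/\lfloor c/2\rfloor})}$ as $\varepsilon\to0$. The implied constants depend on $c$.
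2. Fix $m\ge2$, $b\in(\frac1m,\frac1{m-1})$ and $0<b'<b-\frac1m$. Take $K$ large, $\exp(-K^{b'})\le\varepsilon\le1/200$, and code length at most $K^b$. If $c<2m$, no amount of data suffices. If $c\ge2m$, then $\Omega(\varepsilon^{-4m})$ segments are necessary and $K^{O(1)}\varepsilon^{-4m}\log(2|\Pi|)$ are sufficient.
3. No learner has both sample size and library size polynomial in $K$, $1/\varepsilon$ and $\log|\Pi|$.

Some restriction on the dynamics is necessary. If the first step leads to an absorbing state where all skills agree, longer segments add nothing. Theorem 2(a) with $c=m=1$ then rules out any size bound in terms of $K$ and $\varepsilon$ alone. In the following linear MDPs, however, only a few steps can be lost in this way.

**Theorem 3.** Suppose $\mathcal P(\cdot|s,a)=\sum_{i=1}^r\Phi_i(s,a)\nu_i$, where $\Phi(s,a)$ is a probability vector, the $\nu_i$ are probability measures, and $\mu_0$ is a mixture of the $\nu_i$. These quantities may be unknown. Let $c\ge2m$ and
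$$N\ge\Gamma w^{-2}(c\kappa^C)^{4m+2},\qquad \varepsilon=\frac{20mr\log_2c}{c}.$$
With probability at least $1-\delta$, Algorithm 1 with $D=D_{\rm step}$ returns an $\varepsilon$-lossless library for $D_{\rm step}$, with code length
$$O\big(r(d+1)\log c\,\log(c\kappa)\big).$$

Couple the actions of a hidden skill and its representative maximally at each step. The hidden skill's segment law is then reproduced *exactly* by running the representative and overriding at most $20mr\log_2c$ of its $c$ actions in expectation. This is a representation guarantee. Choosing the overrides is left to the downstream learner.

## 5 Method

A single maximum-likelihood fit selects one explanation of the data and may miss every hidden skill. We keep components from all good explanations and remove near-duplicates.

**Algorithm 1: Lossless library**

*Input:* two independent batches of $N$ segments, $\Pi$, $K$, $w$, $\varepsilon$, $\delta$, and a discrepancy $D$.

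1. On the first batch, let $\mathcal L(\rho)=\sum_\tau\ln\rho(\tau)$ and $\mathcal R=\{\rho:\mathcal L(\rho)\ge\sup\mathcal L-2\Gamma\}$.
2. For each candidate $\pi$, fix a mixture $\rho_\pi\in\mathcal R$ containing it.
3. On the second batch, with the convention $0/0=0$, compute
$$\widehat D(\pi,\pi')=\frac1N\sum_\tau\frac{\pi(\tau)}{\rho_\pi(\tau)}f_{\pi,\pi'}(\tau).$$
4. Start with $\mathcal Z=\emptyset$. Add each candidate $\pi$ in turn, unless some $\pi'\in\mathcal Z$ has $\widehat D(\pi,\pi')\le\varepsilon/2$.

The algorithm never estimates the dynamics. For a given $\varepsilon$ it needs neither $m$ nor $\alpha$, so it attains Theorem 1 for every $m$ that the segment length and sample size allow.

## 6 Conclusion

For finitely many stationary skills under noisy dynamics, temporal extension has a provable benefit. Segments of fixed length $c\ge2$ reduce the dimension of a lossless latent space to order $K^{1/\lfloor c/2\rfloor}$. In the range of Corollary 1, each further level of compression raises the sample exponent by four. In linear MDPs with simplex features, compression remains possible without mixing, at the cost of a few corrected actions.

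Three questions remain open. Algorithm 1 searches over all mixtures, and we give no efficient implementation. We have not optimized the dependence of the sample size on $K$. Finally, if the library only has to preserve optimal payoffs, our bounds place the sample exponent between $2m$ and $4m$.

## Appendix: Missing Proofs

We use the following theorem of Milnor (1964). A subset of $\mathbb R^q$ defined by weak polynomial inequalities whose degrees sum to $\Delta$ has at most $\frac12(2+\Delta)(1+\Delta)^{q-1}$ connected components.

We begin with a covering lemma in low dimension.

**Lemma 4.** Let $q\ge d+1$ and $h\in(0,1]$. For each $I\subset[q]$ of size $d+1$, let $P_I$ be a polynomial of degree at most $m$ in the variables $x_I$, normalized by $\max_\omega|\partial^\omega P_I(0)|=1$. Then the set
$$\{x\in\mathbb R^q:\ |x|_2\le1/(3\sqrt q),\ |P_I(x)|\le h^m/4\text{ for all }I\}$$
is covered by at most $(48qm^4)^qh^{-d}$ axis-parallel cubes of side $h$.

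*Proof.* There are at most $2^q$ sets $I$, so the set lies in the compact set
$$W=\Big\{x:\ |x|_2^2\le\tfrac1{9q},\ \sum_I\big(2P_I(x)/h^m\big)^{2q}\le1\Big\}.$$
On $W$ we have $|x|_1\le1/3$ and $|P_I|\le h^m/2$.

*Thin pieces.* Fix $I$, and choose a multi-index $\omega$ with $|\partial^\omega P_I(0)|=1$. Taylor expansion gives $|\partial^\omega P_I|\ge2-e^{1/3}>1/2$ on $W$. Differentiate one variable at a time to obtain
$$Q_0=P_I,\qquad Q_i=\partial_{j_i}Q_{i-1},\qquad Q_{|\omega|}=\partial^\omega P_I.$$
For $x\in W$, take the first $i$ with $|Q_i(x)|>h^{m-i}/2$. It exists and is at least $1$. Hence $x$ belongs to
$$T_i=\{|Q_{i-1}|<h|\partial_{j_i}Q_{i-1}|\}.$$
For a univariate polynomial $g$ of degree at most $m$, the inequality $|g|<h|g'|$ forces the argument to lie within $mh$ of a complex root. This follows by writing $g'/g$ as a sum over roots. So $T_i$ meets each line in direction $j_i$ in length at most $2m^2h$.

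*Volumes.* Let $W_J$ be the projection of $W$ onto the coordinates $J$, and put $V_k=\max_{|J|=k}\mathrm{vol}(W_J)$, with $V_0=1$. All $V_k$ are at most $1$. If $k>d$, choose $I\subset J$ and apply Fubini's theorem to the at most $m$ sets $T_i$, which depend only on $x_I$. This gives $V_k\le2m^3hV_{k-1}$. Therefore
$$V_kh^{-k}\le(2m^3)^qh^{-d}\qquad(0\le k\le q).$$

*Counting cubes.* Shift a grid of mesh $h$ uniformly at random. A *$J$-flat* fixes the coordinates in $J$ at grid values. The expected number of $J$-flats meeting $W$ is at most $V_{|J|}h^{-|J|}$. By Milnor's theorem, each flat meets $W$ in at most $(6qm)^q$ components.

If a closed grid cube meets $W$, choose a face of least dimension that meets $W$. The relative boundary of this face misses $W$. Its relative interior therefore contains a whole component of the intersection of $W$ with the face's flat. Each component is charged by at most $2^q$ cubes. Summing over the $2^q$ sets $J$, the expected number of cubes is at most $4^q(6qm)^q(2m^3)^qh^{-d}$. ∎

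### Proof of Proposition 1

Couple the two executions maximally, one segment at a time. Under the original policy, the state at each segment boundary has law at most $\nu/\alpha\le\mu_0/\alpha^2$. Summing over the possible skills, the first disagreement occurs in segment $j$ with probability at most $K\varepsilon/\alpha^2$. It then costs at most $\gamma^{jc}r_{\max}/(1-\gamma)$. Sum over $j\ge0$. ∎

### Proof of Lemma 1

Round the weights of $\rho$ up to multiples of $1/(KN^2)$, obtaining $\rho^+$. There are at most $(2K|\Pi|N^2)^K$ rounded mixtures, and the added mass is at most $N^{-2}$. The Hellinger affinity is at most $1-\mathrm{TV}^2/2$, so
$$\mathbb E_{\rho^*}\sqrt{\rho^+(\tau)/\rho^*(\tau)}\le1-\tfrac12\mathrm{TV}(P_\rho,P_{\rho^*})^2+1/N.$$
Apply Markov's inequality to the product over the first batch, and take a union bound over rounded mixtures. With probability at least $1-\delta/2$, all $\rho$ satisfy
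$$\mathcal L(\rho)-\mathcal L(\rho^*)\le2\Gamma-N\,\mathrm{TV}(P_\rho,P_{\rho^*})^2.$$
This gives claim 1.

Condition on the first batch. Each summand of $\widehat D(\pi,\pi')$ lies in $[0,1/w]$ and has mean $D(\pi,\pi')$ under $P_{\rho_\pi}$. Its mean under $P_{\rho^*}$ differs from this by at most $\zeta/w$. Hoeffding's inequality and a union bound over $|\Pi|^2$ pairs give
$$|\widehat D-D|\le2\zeta/w\le\varepsilon/4$$
with probability at least $1-\delta/2$.

Every candidate is then within $3\varepsilon/4$ of the library, which gives claim 2. If $\pi$ is added after $\pi'$, then $D(\pi,\pi')>\varepsilon/4$, which gives claim 3. ∎

### Proof of Lemma 2

Let $X$ be the separated set. It is finite, and we may assume it is nonempty. Put
$$q=3(d+1),\qquad d'=2(d+1),$$
$$A=2^{d'+4}(48qm^4)^q(6q\sqrt K)^d,\qquad \sigma=\frac{\varepsilon}{2A^{1/(d+2)}}.$$
Since $q\le3K$, we have $A\le\kappa^{O(d+1)}$ and $\sigma\ge\varepsilon/\kappa^{O(1)}$. The hypothesis therefore gives
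$$\xi\le\big(\sigma/(144qK)\big)^m.\tag{1}$$
Using closed Euclidean balls, define
$$\Lambda=\max_{x\in X,\ R\ge\sigma}|X\cap B(x,R)|\,(\sigma/R)^{d'}.$$
The maximum is attained at some $R\le2\sqrt K$. We claim that for all $x_0\in X$ and $R\in[\sigma,2\sqrt K]$, the set $X'=X\cap B(x_0,R)$ satisfies
$$|X'|\le A\Lambda(R/\sigma)^d.\tag{2}$$

*A projection with few collisions.* Let $G$ be a $q\times K$ matrix of independent standard Gaussians. Say that $x,x'$ *collide* if $|G(x-x')|_\infty\le\sigma$. For distinct points this has probability at most $(\sigma/|x-x'|_2)^q$. Summing over dyadic shells, the expected number of points colliding with a given $x$, itself included, is at most
$$\Lambda+\sum_{i\ge0}\Lambda2^{(i+1)d'}2^{-iq}\le2^{d'+2}\Lambda.$$
By Markov's inequality, we can fix $G$ with $\|G\|_F\le2\sqrt{qK}$ and with at most $2^{d'+4}\Lambda|X'|$ ordered colliding pairs in $X'$.

*The image lies in few cubes.* Set
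$$\Psi(x)=\frac{G(x-x_0)}{6q\sqrt K R},\qquad h=\frac{\sigma}{6q\sqrt K R}.$$
Then $|\Psi(x)|_2\le1/(3\sqrt q)$ on $X'$. Because $\binom{m+d+1}{m}>K$, for each $I$ of size $d+1$ some nonzero polynomial $P_I$ of degree at most $m$ in the coordinates $I$ vanishes on $\Psi(Y)$. Normalize it as in Lemma 4, so that its coefficient at the multi-index $\omega$ is at most $1/\omega!$ in absolute value.

The affine coordinates of $\Psi$ satisfy $\sum_j\|\Psi_j\|_1\le2\sqrt K/R$, and this bound is at least $1$. Hence
$$\|P_I\circ\Psi\|_1\le\sum_{k=0}^m\frac{(2\sqrt K/R)^k}{k!}\le3(2\sqrt K/R)^m.$$
The polynomial $P_I\circ\Psi$ vanishes on $Y$. By (1) and the definition of the closure, $|P_I(\Psi(x))|\le h^m/4$ on $X'$.

Lemma 4 now covers $\Psi(X')$ by at most $M=(48qm^4)^qh^{-d}$ cubes. Points mapped into the same cube collide. Cauchy–Schwarz gives $|X'|^2/M\le2^{d'+4}\Lambda|X'|$, which is (2).

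*Bounding $\Lambda$.* Apply (2) to a ball attaining $\Lambda$. We get $(R/\sigma)^{d+2}\le A$, so $R\le\varepsilon/2$. This ball contains only one point of $X$, and hence $\Lambda\le1$. Finally, (2) with $R=2\sqrt K$ gives
$$|X|\le A(2\sqrt K/\sigma)^d\le\kappa^{O(d+1)}\varepsilon^{-d}.\qquad∎$$

### Proof of Lemma 3

View all the measures as elements of $L^1$ of a finite dominating measure. Let $E$ be the span of the reference measures $x_k$, and put $\xi=\sqrt{\eta/v}$.

For $y\in\mathcal X$, the Hahn–Banach theorem gives a function $f$ with $|f|\le1$ that annihilates $E$ and satisfies $\langle f,y\rangle=\mathrm{dist}(y,E)$. Testing the second moments against $f\otimes f$ yields $v\langle f,y\rangle^2\le\eta$. Thus $\mathrm{dist}(y,E)\le\xi$.

By Auerbach's lemma, $E$ has a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to functions $f_i$ with $|f_i|\le1$, and pad with zeros to obtain $K$ of them. Put $F(y)=(\langle f_i,y\rangle)_{i\le K}\in[-1,1]^K$. Approximating $y,y'\in\mathcal X$ by elements of $E$ gives
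$$\|y-y'\|\le\sqrt K\,|F(y)-F(y')|_2+(2K+2)\xi.\tag{3}$$

Let $P$ have degree at most $m$ and vanish on $Y=\{F(x_k)\}$. A degree-$j$ monomial in $F(y)$ is the integral against $y^{\otimes j}$ of a function bounded by one. The weighted sum of $P(F(\cdot))^2$ is zero on the reference family. On a family witnessing $y\in\mathcal X$, all its terms are nonnegative. Therefore
$$v\,P(F(y))^2\le\eta\|P^2\|_1\le\eta\|P\|_1^2.$$
So $F(\mathcal X)\subset\mathrm{Cl}_\xi(Y)$.

Take a maximal $\varepsilon/(4\sqrt K)$-separated subset of $F(\mathcal X)$ and assign each point to a nearest center. Lemma 2 bounds the number of cells, and (3) bounds their diameters by $\varepsilon$. ∎

### Proof of Theorem 1

The sample size gives $\zeta\le w\varepsilon/8$, so we work on the event of Lemma 1. Let $\ell=\lfloor c/(2m)\rfloor$, and let $x(\pi)$ be the law of $\ell$ steps of $\pi$ started from $\nu$.

Consider the first $2m\ell$ steps. The difference between their laws under $\rho$ and $\rho^*$ is the product of two factors. One is the difference of the mixed action likelihoods. The other is a nonnegative dynamics measure common to both.

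Replace the state kernels at the $2m$ block starts by $\nu$. The new dynamics measure is at most $\alpha^{-2m}$ times the old one, and under it the blocks are independent given the skill. Hence, for $\rho\in\mathcal R$,
$$\Big\|\sum_kw_kx(\pi_k)^{\otimes2m}-\sum_kw_k^*x(\beta_k)^{\otimes2m}\Big\|\le2\alpha^{-2m}\zeta.$$
Marginalizing gives the same bound for lower moments.

The sample size lets us apply Lemma 3 with $v=w$ and diameter $\alpha\varepsilon/(8m)$. This partitions the candidates into at most $\kappa^{C(d+1)}(\alpha\varepsilon)^{-d}$ cells.

To compare two policies in a cell, cut the full segment into at most $4m$ blocks of length at most $\ell$. For $y,z\ge0$ we have $(1-yz)_+\le(1-y)_++(1-z)_+$. Under $\pi$, each block starts from a law at most $\nu/\alpha$. Consequently,
$$D_{\rm seg}(\pi,\pi')\le\frac{4m}{\alpha}\,\mathrm{TV}\big(x(\pi),x(\pi')\big)\le\varepsilon/4.$$
Lemma 1 completes the proof. ∎

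### Proof of Theorem 2

**Construction.** States are independent and uniform on $\mathbb F_p\times\{0,1\}$, and actions are $\pm1$. For $\theta\in(\mathbb R/\mathbb Z)^p$, put
$$x_\theta(j,0)=\cos(2\pi\theta_j),\qquad x_\theta(j,1)=\sin(2\pi\theta_j),$$
$$\beta_\theta(a|s)=\tfrac12\big(1+ua\,x_\theta(s)/\sqrt c\big).$$
Let $Q$ be the least multiple of $2mp$ that is at least $1/\varepsilon$. The class $\Pi$ consists of the $\beta_\theta$ with $\theta$ on the grid of mesh $1/Q$.

Draw $\varphi$ uniformly from this grid. The hidden mixture is uniform over the $2mp^{m-1}$ phase vectors
$$\theta_j(z)=\varphi_j+\frac{z_0}{2m}+\frac1p\sum_{i=1}^{m-1}z_ij^i,\qquad z\in\mathbb Z_{2m}\times\mathbb F_p^{m-1}.$$
It contains $\beta_\varphi$. Let $M_\varphi$ be its segment law, and let $\overline M$ be the segment law when $\theta$ is uniform on the whole torus.

**Moments below order $2m$ do not depend on $\varphi$.** Let $k\in\mathbb Z^p$ have $|k|_1<2m$, and suppose $e^{2\pi\mathrm i\langle k,\theta(z)\rangle}$ has nonzero average over $z$. Averaging over $z_0$ forces $\sum_jk_j=0$. The positive and negative parts of $k$ are then multisets in $\mathbb F_p$ of equal size, at most $m-1<p$.

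Averaging over the other $z_i$ forces their power sums of orders $1,\dots,m-1$ to agree. By Newton's identities, the multisets are equal. Their supports are disjoint, so $k=0$. Thus every product of fewer than $2m$ factors $x_\theta(s)$ has the same average over the hidden mixture as over the torus.

**Part (a): the data reveal little.** Relative to uniform states and actions, the segment density of $\beta_\theta$ is
$$\sum_{T\subset\{0,\dots,c-1\}}(u/\sqrt c)^{|T|}\prod_{t\in T}a_tx_\theta(s_t).$$
The terms are orthogonal, and those with $|T|<2m$ cancel in $M_\varphi-\overline M$. In particular, $M_\varphi=\overline M$ if $c<2m$.

Jensen's inequality and the bound $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ show that the density of $\overline M$ is at least $e^{-u^2}$. Therefore
$$\chi^2(M_\varphi\,\|\,\overline M)\le4e^{u^2}\sum_{j\ge2m}\frac{u^{2j}}{j!}\le4u^{4m}.$$
By Pinsker's inequality, either hypothesis gives $\mathrm{TV}(M_\varphi^{\otimes N},\overline M^{\otimes N})\le1/4$.

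**Part (a): one policy represents few skills.** Fix $\theta,\theta'$. Let $g(s)\in\{\pm1\}$ be the sign of $x_\theta(s)-x_{\theta'}(s)$. Put $\lambda=c^{-1/2}$ and $S=\lambda\sum_ta_tg(s_t)$.

Under a skill $\beta_\vartheta$ with $\mu=\mathbb E_s[g(s)x_\vartheta(s)]$, we have
$$\mathbb E\sin S=\mathrm{Im}\,Z^c,\qquad Z=\cos\lambda+\mathrm i\,u\lambda\mu\sin\lambda.$$
For $|\mu|\le1$, we have $|Z|^{c-1}\ge(1-\frac1{2c})^c\ge1/2$ and $(c-1)|\arg Z|\le u\tan1<\pi/4$. Hence
$$\frac{d}{d\mu}\mathrm{Im}\,Z^c=u\,\frac{\sin\lambda}{\lambda}\,\mathrm{Re}\,Z^{c-1}\ge u/4.$$
Writing $|\theta-\theta'|_1$ for the sum of the circular distances, it follows that
$$D_{\rm seg}(\beta_\theta,\beta_{\theta'})\ge\frac u8\,\mathbb E_s|x_\theta(s)-x_{\theta'}(s)|\ge\frac{u}{4p}|\theta-\theta'|_1.$$

All grid points represented within $\varepsilon$ by one fixed policy therefore lie in an $\ell_1$ ball of radius $8p\varepsilon/u$. Their grid cells lie in a ball of radius $8.5p\varepsilon/u$, whose volume is at most
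$$(17p\varepsilon/u)^p/p!\le(50\varepsilon/u)^p.$$
With data drawn from $\overline M$, the library is independent of $\varphi$. The true success probability, averaged over $\varphi$, is thus at most $1/4+L(50\varepsilon/u)^p$. This proves (a).

**Part (b).** Add an inactive state $\bot$ with $x_\theta(\bot)=0$. Each state is independently active with probability $16\varepsilon/c$, and is then uniform on $\mathbb F_p\times\{0,1\}$. Use the skills $\beta_\theta(a|s)=(1+ax_\theta(s))/2$ and the same hidden phases.

The laws $M_\varphi$ and $\overline M$ agree on segments with fewer than $2m$ active steps. Their total variation distance is therefore at most $(16\varepsilon)^{2m}$, and is zero if $c<2m$. The two laws of the dataset are again within $1/4$.

Let the payoff be $(1+a_tx_\varphi(s_t))/2$ at the first active step, and $1/2$ if there is none. An active step occurs with probability
$$\chi\ge16\varepsilon-(16\varepsilon)^2/2\ge12\varepsilon.$$
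Any policy earns $\frac12+\frac\chi2\,\mathbb E_s[\bar a(s)x_\varphi(s)]$, where $s$ is uniform over active states and $\bar a(s)\in[-1,1]$ is the policy's mean action when the first active state is $s$.

For $\beta_\varphi$ this correlation equals $1/2$. Earning within $\varepsilon$ of its payoff requires correlation at least $1/3$. For a fixed policy, the correlation is an average of $p$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it reaches $1/3$ with probability at most $e^{-p/18}$. Hence $1/2\le1/4+Le^{-p/18}$. ∎

### Proof of Corollary 1

For claim 1, let $m=\lfloor c/2\rfloor$. Theorem 1 gives exponent at most $mK^{1/m}$. For the lower bound, apply Theorem 2(a) with $m+1$ and $u=1/2$. Bertrand's postulate supplies an admissible prime $p=\Theta(K^{1/m})$.

For claim 2, Theorem 1 gives code length $O(K^{1/m}(\log K+K^{b'}))\le K^b$. Its logarithmic factors in $1/\varepsilon$ are absorbed in $K^{O(1)}$. For the lower bound, apply Theorem 2(a) with $u=100\varepsilon$ and $p=\Theta(K^{1/(m-1)})$. If $c<2m$ or $N\le(100\varepsilon)^{-4m}/32$, the code length must be at least $p-2>K^b$.

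For claim 3, use the same lower bound with $\varepsilon=1/K$, where $\log|\Pi|\le K^2$ for large $K$. Given a polynomial sample bound, choose a fixed $m$ large enough that this bound is below $(K/100)^{4m}/32$. The library must then have size $2^{\Omega(K^{1/(m-1)})}$. ∎

### Proof of Theorem 3

Again $\zeta\le w\varepsilon/8$, and we work on the event of Lemma 1.

Introduce latent *hubs*. Draw $i_0$ from the mixing weights of $\mu_0$, then $s_t\sim\nu_{i_t}$ and $i_{t+1}\sim\Phi(s_t,a_t)$. Given the segment, the law of $(i_0,\dots,i_c)$ does not depend on the skill. Revealing the hubs therefore leaves total variation distances between mixtures unchanged.

*Moments from excursions.* Fix a hub $i$ and a length $\ell\in\{1,2,4,\dots\}$ with $2m\ell\le c$. There are at most $r\log_2c$ such pairs. Let $x(\pi)$ be the sub-probability law of an excursion from $i$ to its first return, restricted to length at most $\ell$. Let $u(\pi)$ be the probability of visiting $i$ by time $c-2m\ell$.

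On that event, the first $j\le2m$ excursions fit inside the segment whenever each has length at most $\ell$. By the strong Markov property, their joint sub-probability law under $\rho$ is
$$\sum_kw_k\,u(\pi_k)\,x(\pi_k)^{\otimes j}.$$
For $\rho\in\mathcal R$, this is within $2\zeta$ of the corresponding moment under $\rho^*$.

Put all candidates with $u(\pi)<1/c$ in one cell. Apply Lemma 3 to the others, with $v=w/c$ and diameter $1/c$. The sample size permits this. The common refinement over all pairs $(i,\ell)$ has at most
$$\big(1+\kappa^{C(d+1)}c^d\big)^{r\log_2c}$$
cells.

*Disagreement within a cell.* Let $\pi,\pi'$ share a cell, and put
$$\Delta_i=\mathbb E_{s\sim\nu_i}\mathrm{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big).$$
Then $cD_{\rm step}(\pi,\pi')=\sum_{t<c}\mathbb E_\pi\Delta_{i_t}$. Fewer than $2m$ times satisfy $c-t<2m$. Every other time lies in exactly one window $\{t:2m\ell\le c-t<4m\ell\}$.

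Fix $(i,\ell)$, and let $V$ be the expected number of visits to $i$ in this window under $\pi$. If $u(\pi)<1/c$, then $V\Delta_i\le1$.

Otherwise $\|x(\pi)-x(\pi')\|\le1/c$. Let $f=1-\|x(\pi)\|$ be the probability of not returning within $\ell$ steps. For any event $E$ concerning the first state and action after a visit to $i$,
$$\Pr{}_\pi(E)\le x(\pi)(E)+f\le x(\pi')(E)+1/c+f\le\Pr{}_{\pi'}(E)+1/c+f.$$
Hence $\Delta_i\le1/c+f$.

The product $Vf$ is the expected number of visits in the window that are not followed by a return within $\ell$ steps. Such visits are more than $\ell$ apart, and the window has at most $2m\ell$ steps. So $Vf\le2m$ and $V\Delta_i\le2m+1$.

Summing over hubs and windows gives
$$cD_{\rm step}(\pi,\pi')\le2m+(2m+1)r\log_2c\le5mr\log_2c=c\varepsilon/4.$$
Lemma 1 completes the proof. ∎
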